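# How Far Ahead Is It Worth Looking? Prediction Windows for Online LASSO under Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm with noisy predictions must decide how many of them to consult. We study this choice for online LASSO in the colored noise model of Chen, Agarwal, Wierman, Barman and Andrew, measuring a window of length $w$ by what it loses against the best online algorithm with an unlimited window. In one dimension we find a sharp threshold, valid for every correlation structure and noise distribution. An explicit statistic $S$ of the noise is subtracted from twice the switching cost $\beta$: the loss per round is asymptotically of order $(2\beta-S)^2/w^2$ if $S<2\beta$, and is exponentially small if $S>2\beta$. For Gaussian noise we obtain the full dichotomy in every dimension. For scalar Gaussian noise we also locate the window at which exponential decay begins. If the impulse function decays like $s^{-\alpha}$, this window is polynomial in $\beta$ for $\alpha<3/2$, exponential in $\beta$ at $\alpha=3/2$, and exponential in $\beta^2$ for $\alpha>3/2$.

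## 1. Introduction

Long-range predictions are costly to produce and to optimize over, so it is useful to know when they stop mattering. This paper shows that the answer depends on the prediction noise in a way that can be computed.

**Online optimization with predictions.** In smoothed online convex optimization, an algorithm pays a convex cost for each action and a switching cost for changing it. Chen et al. [6] introduced a model for this setting in which an adversary picks the initial predictions and correlated noise then revises them. They analyzed Averaging Fixed Horizon Control (AFHC) on a least-squares tracking problem with one-norm switching cost, called online LASSO.

**Choosing the window.** By minimizing their bound for AFHC, Chen et al. concluded that independent errors call for the longest possible window, that correlated errors can call for a constant one, and that the variance does not decide between these cases [6, Corollary 6].

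That conclusion concerns one upper bound for one algorithm. A long window harms AFHC because AFHC acts on stale predictions. For the best algorithm, seeing further can never hurt. The question we ask is therefore *when seeing further stops helping*.

**Contributions of this paper.** We define the *price of a window* $P(w)$ as the minimax loss per round from seeing only $w$ predictions ahead, relative to the best online algorithm that sees all of them.

First, *we identify which kinds of noise make distant predictions unnecessary*. In one dimension, $P(w)$ changes from order $1/w^2$ to exponentially small when a statistic of the noise, which we call its swing, crosses $2\beta$ (Theorem 1). For bounded noise, the size of the errors therefore matters as well as their correlation. For Gaussian noise in any dimension, the decay is exponential exactly when every coordinate of the target has a predictable noise component (Corollary 3). Over $T$ rounds, a window of length $O(\log T)$ then comes within an additive constant of every online algorithm on every instance. Otherwise order $\sqrt T$ is necessary and sufficient.

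Second, *we locate the critical window*. For every scalar Gaussian model, $P(w)$ has order $\beta^2/w^2$ until an explicit Gaussian maximum reaches order $\beta$, and decays exponentially afterwards (Theorem 10). For power-law impulse functions this yields a phase transition at exponent $3/2$ (Theorem 11).

## 2. Online LASSO with a Prediction Window

### 2.1 Problem Formulation

We use the model of [6]. Starting from $x_0=0$, an algorithm chooses $x_1,\dots,x_T\in\mathbb R^n$ and pays
$$\mathrm{cost}=\sum_{t=1}^T \tfrac12\|y_t-Kx_t\|_2^2+\beta\|x_t-x_{t-1}\|_1 .$$
Here $\beta>0$ and $Q=K^TK$ is invertible. Write $\|x\|_Q=\|Kx\|_2$ and $B=\beta\max\{\|x\|_1:\|x\|_Q\le1\}$. The *scalar case* is $n=1$, $K=1$, where $B=\beta$.

The prediction $y_{t|\tau}$ of $y_t$ made at time $\tau$ satisfies
$$y_t=y_{t|\tau}+\sum_{s=\tau+1}^t f(t-s)e(s).$$
The impulse function $f$ has $f(0)=I$. The $e(s)$ are i.i.d. copies of a vector $e$ with mean zero and positive definite covariance $R_e$, written $\sigma^2$ in the scalar case. An *instance* is a sequence of initial predictions $\hat y_t=y_{t|0}$.

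An *algorithm with window $w\ge0$* knows $T,K,\beta,f$ and the law of $e$, and may randomize. It chooses $x_t$ after seeing the past and $y_{t|t-1},\dots,y_{t+w|t-1}$. Equivalently, it knows $e(1),\dots,e(t-1)$ and $\hat y_1,\dots,\hat y_{t+w}$.

Let $\mathcal G_t=\sigma(e(1),\dots,e(t-1))$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. A *policy* is a square-integrable sequence of actions adapted to $(\mathcal G_t)$. With $K^\dagger$ the pseudoinverse, put
$$\theta_t=K^\dagger y_{t|t-1}=z_t+\xi_t,\qquad z_t=K^\dagger\hat y_t,\qquad \xi_t=\sum_{s<t}K^\dagger f(t-s)e(s).$$
Since $e(t)$ is independent of $\mathcal G_t$, the expected cost of a policy equals
$$J(x)=\mathbb E\sum_t \Big(\tfrac12\|x_t-\theta_t\|_Q^2+\beta\|x_t-x_{t-1}\|_1\Big) \tag{1}$$
plus a term that does not depend on the policy. We work with $J$ throughout.

We often use the following *restart property*. Conditionally on $\mathcal G_t$, rounds $t,t+1,\dots$ form an instance of the same model, with initial predictions $y_{\cdot|t-1}$. A nonzero initial action can be removed by translation.

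### 2.2 Performance Metrics

Let $ON(\hat y)$ be the least expected cost of a policy on the instance $\hat y$. An online algorithm with an unlimited window attains it.

**Definition 1.** The **price of window $w$** is $P(w)=\sup_T P_T(w)/T$, where
$$P_T(w)=\inf_{ALG\text{ with window }w}\ \sup_{\hat y}\ \big(\mathbb E\,\mathrm{cost}(ALG)-ON(\hat y)\big).$$

The competitive difference studied in [6] instead compares with the offline optimum. On each instance it is the sum of a part that no online algorithm can avoid and the excess in Definition 1. Only the second part depends on the window.

### 2.3 Background

For norm switching costs, the standard guarantees improve at rate $1/w$. These include the bounds for AFHC [12, 6], Committed Horizon Control [7] and Synchronized Fixed Horizon Control [13]. For smooth switching costs and smooth, strongly convex stage costs, the effect of the window decays exponentially, with exact predictions [11] and with noisy ones [10]. There the decay comes from smoothness, which the one-norm lacks.

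The theory of forecast horizons [4] also compares finite planning windows with the optimal policy. Geometric error bounds are known under discounting or Doeblin-type ergodicity assumptions [1, 14]. These do not apply here, because the previous action is part of the state and no noise acts on it. Theorem 1 shows that geometric decay can in fact fail.

Tracking a random target under proportional costs is also studied in singular control [9, 2], where the law of the entire future is known to the controller.

## 3. Measuring Prediction Revisions

### 3.1 The Swing

Fix a coordinate $i$, and let $\varphi(s)$ be the $i$th row of $K^\dagger f(s)$. When $\sum_s\varphi(s)$ converges, define
$$r(k)=\sum_{s\ge k}\varphi(s),\qquad U_t=\sum_{k=1}^{t-1}r(k)\,e(t-k).$$
Then $U_t$ is the $i$th coordinate of $\sum_{s\ge t}K^\dagger(y_{s|t-1}-\hat y_s)$. It is the total revision made so far to the predictions for rounds still to come. Since $r(k)-r(k+1)=\varphi(k)$,
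$$U_t=\xi_{t,i}+\mathbb E_tU_{t+1}. \tag{2}$$
Up to sign, this is the transitory term in the decompositions of Gordin [8] and of Beveridge and Nelson [3].

Write $\operatorname{osc}X=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$.

**Definition 2.** The **swing** of coordinate $i$ is
$$S_i=\sum_{k\ge1}\operatorname{osc}\big(r(k)e\big),$$
with $S_i=\infty$ if $\sum_s\varphi(s)$ diverges. In the scalar case, $S=\operatorname{osc}(e)\sum_{k\ge1}|r(k)|$, with $\infty\cdot0=0$.

Each $r(k)e$ has mean zero. Hence, if $S_i<\infty$, all the $U_t$ lie in one deterministic interval of length $S_i$.

### 3.2 Examples

**Example 1 (Independent errors).** If $f(s)=0$ for $s\ge1$, then $S_i=0$, however large the errors are.

**Example 2 (Autoregressive errors).** Let $f(s)=\rho^s$ with $0<\rho<1$, and let $e$ be uniform on $[-\epsilon,\epsilon]$. Then $r(k)=\rho^k/(1-\rho)$ and $S=2\epsilon\rho/(1-\rho)^2$.

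**Example 3 (Gaussian errors).** If $e$ is Gaussian, then $S_i=0$ when the $i$th row of $K^\dagger f(s)$ vanishes for all $s\ge1$. Otherwise $S_i=\infty$.

## 4. Committed Policy Control

One family of algorithms gives all our upper bounds. Like Committed Horizon Control [7], it uses only the beginning of each plan. Its plan, however, is a policy, so it keeps responding to new noise. Random phase lengths were used for a different purpose in [13].

**Algorithm 1 (Committed Policy Control).** Fix $0\le m\le w$ and let $\ell=\lceil(w+1-m)/3\rceil$. At the first round $t$ of a phase:

1. Compute the optimal policy for rounds $t,\dots,\min(t+w,T)$, starting from $x_{t-1}$.
2. If $t+w\ge T$, follow it to the end. Otherwise follow it for a uniformly random number of rounds in $\{\ell,\dots,2\ell-1\}$, and begin a new phase.

By convexity, averaging the actions over the random phase lengths gives a deterministic algorithm whose expected cost is no larger.

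## 5. Average-case Analysis

Our main result says that noise reduces the effective switching cost from $\beta$ to $\beta-S/2$, as far as the value of distant predictions is concerned. In this section, $c,C>0$ may depend on the model but not on $w$ or $T$.

**Theorem 1.** *In the scalar case, for every $f$ and every noise distribution,*
$$\tfrac1{16}(2\beta-S)_+^2\le\liminf_{w\to\infty}w^2P(w)\le\limsup_{w\to\infty}w^2P(w)\le9\,(2\beta-S)_+^2 .$$
*If $S>2\beta$, then $P(w)\le Ce^{-cw}$.*

In Example 2, the transition occurs at $\epsilon\rho=\beta(1-\rho)^2$. Scaling the noise, with its correlation held fixed, thus moves the problem from one regime to the other.

**Theorem 2.** *In every dimension, $P(w)\le36B^2/(w+1)^2$. Moreover:*

*(i) If $S_i<2\beta(Q^{-1})_{ii}$ for some $i$, then $P_T(w)\ge cT/(w+1)^2$ for all $T\ge w+2$.*

*(ii) If $S_i>2\beta\sum_j|(Q^{-1})_{ij}|$ for every $i$, then $P(w)\le Ce^{-cw}$.*

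The two thresholds agree when $K$ has orthogonal columns. By Example 3, the two cases also cover all Gaussian models.

**Corollary 3.** *Let $e$ be Gaussian. If some row of $K^\dagger f(s)$ vanishes for all $s\ge1$, then $P(w)=\Theta(1/w^2)$, and the least window with $P_T(w)\le1$ is $\Theta(\sqrt T)$. Otherwise $P(w)\le Ce^{-cw}$, and that window is $O(\log T)$.*

The intuition is as follows. Distant predictions affect the current decision through the possibility that the current action is held until then. While an optimal policy holds its action, the marginal value of that action lies in $[-\beta,\beta]$. Up to a deterministic sequence, it also equals $U_t$ plus a martingale. A bounded martingale eventually settles, so it cannot keep cancelling $U_t$. If the range of $U_t$ exceeds $2\beta$, a switch is forced whatever instance the adversary chose.

### Proof of Theorems 1 and 2

We reduce the price to a sensitivity of the value function and then estimate that sensitivity. Theorem 4 and Lemmas 5–9 are proved in Appendix A.

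**Value functions.** Consider (1) with horizon $N$ and a terminal cost $\Phi(x_N)$. We allow any integrable, $\mathcal G_{N+1}$-measurable, convex and differentiable $\Phi$ with $\|\nabla\Phi\|_\infty\le\beta$. Unless stated otherwise, $\Phi=0$. Set $V_{N+1}=\Phi$ and
$$W_t(x)=\tfrac12\|x-\theta_t\|_Q^2+\mathbb E_tV_{t+1}(x),\qquad V_t(u)=\min_x\big(\beta\|x-u\|_1+W_t(x)\big).$$
By induction, $V_t$ is convex and differentiable, with $\nabla V_t(u)=\nabla W_t(x)$ at the minimizer $x$. Along the optimal policy, $\lambda_t=-\nabla V_t(x_{t-1})$ therefore satisfies
$$\lambda_t=Q(\theta_t-x_t)+\mathbb E_t\lambda_{t+1},\qquad \lambda_t\in\beta\,\partial\|\cdot\|_1(x_t-x_{t-1}). \tag{3}$$

Let $\Gamma(m)$ be the supremum of the $\|\cdot\|_Q$-Lipschitz constant of $V_1-\tilde V_1$, over pairs of instances that have horizons at least $m$ and agree in their first $m$ rounds. It is nonincreasing and at most $2B$.

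**Theorem 4.** *Algorithm 1 gives*
$$P(w)\le\min_{0\le m\le w}\frac{9\,\Gamma(m)^2}{(w+1-m)^2}.$$
*In the scalar case, also $P(w)\ge\Gamma(w+1)^2/\big(16(w+2)^2\big)$.*

For a scalar problem with switching cost $b$, the functions $g_t=-W_t'$ and $\lambda_t=-V_t'$ obey
$$g_t(u)=\theta_t-u+\mathbb E_t\lambda_{t+1}(u),\qquad \lambda_t(u)=[g_t(u)]_b, \tag{4}$$
where $[\cdot]_b$ clips to $[-b,b]$. This is a discrete form of the known link between singular control and stopping games [9]. Superscripts $\pm$ denote the solutions with constant terminal value $\pm b$. We omit the argument when $u=0$.

In the scalar case, with horizon $m$ and $b=\beta$,
$$\Gamma(m)=\sup_z\,(\lambda_1^+-\lambda_1^-). \tag{5}$$
The inequality "$\le$" holds because (4) is monotone in its terminal value and $u$ can be absorbed into $z$. For "$\ge$", append one round with $z_{m+1}\to\pm\infty$.

**Lower bounds.** Fix a coordinate $i$, and put $q=(Q^{-1})_{ii}$ and $b=\beta q$. In the next two lemmas, (4) is run with $\theta_t=z_t+\xi_{t,i}$ for real numbers $z_t$.

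**Lemma 5.** *Let $T\ge w+2$ and fix $z$. Starting at round 1, form $\lfloor(T-1)/(w+1)\rfloor$ consecutive blocks of $w+1$ rounds. Run (4) separately on each block, and set $\gamma_j=\min(g^+_{t_0},-g^-_{t_0})_+$, where $t_0$ is the first round of block $j$. Then*
$$P_T(w)\ge\frac1{4q(w+1)}\sum_j\mathbb E\gamma_j^2 .$$

**Lemma 6.** *Run (4) on $[t_0,t_1]$ with $z=0$. Let $X_{t_0},\dots,X_{t_1+1}$ be adapted and integrable, with $X_t=\xi_{t,i}+\mathbb E_tX_{t+1}$. Then*
$$\min(g_t^+,\lambda_t^+)\ge X_t+b-\mathbb E_t\max_sX_s,\qquad \max(g_t^-,\lambda_t^-)\le X_t-b-\mathbb E_t\min_sX_s .$$

**Upper bounds.** Now let $b\ge0$ be arbitrary. Given real numbers $z_t$ and an adapted process $\mu_1,\dots,\mu_{L+1}$ with values in $[-b,b]$, define the *residuals*
$$\rho_t=\mu_t-z_t-\xi_{t,i}-\mathbb E_t\mu_{t+1},\qquad t\le L.$$
The *holding probability* $\pi_i(L,b)$ is the supremum of $\mathbb P(\rho_1=\dots=\rho_L=0)$ over all such pairs $(\mu,z)$. It is nonincreasing in $L$. Conditioning on $\mathcal G_{L+1}$ and using the restart property gives
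$$\pi_i(L+L',b)\le\pi_i(L,b)\,\pi_i(L',b). \tag{6}$$

**Lemma 7.** *Suppose that for every $L$ there is a sequence of such pairs whose residuals tend to zero in probability. Then $S_i\le2b$. In particular, if $S_i>2b$, then $\pi_i(L,b)<1$ for some $L$.*

**Lemma 8.** *In the scalar case, $\Gamma(m)\le2\beta\,\pi(m,\beta)$ and $\lim_m\Gamma(m)=(2\beta-S)_+$.*

**Lemma 9.** *Let $b_i=\beta\sum_j|(Q^{-1})_{ij}|$, and suppose $H=\max_i\sum_{L\ge1}\pi_i(L,b_i)$ is finite. Let $\kappa$ be the condition number of $Q$ and $\Lambda=2\kappa H$. Then*
$$\Gamma(m)^2\le4B^2(1+\Lambda)\,e^{-m/(1+\Lambda)}.$$

**Completing the proofs.** The first bound in Theorem 2 is Theorem 4 with $m=0$. Under the hypothesis of (ii), Lemma 7 and (6) make $H$ finite. Lemma 9 and Theorem 4 with $m=w$ then give (ii).

For (i), take $b=\beta q$ and $\eta=b-S_i/2>0$. Let $\bar u$ be the midpoint of an interval of length $S_i$ containing every $U_t$. In each block, take $z=0$ except at the first round $t_0$. The value $z_{t_0}$ simply adds to $g_{t_0}^\pm$, so Lemma 6 with $X=U$ gives
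$$\gamma_j\ge\eta-|z_{t_0}+U_{t_0}-\bar u|.$$
Some interval of length $\eta$ contains $U_{t_0}$ with probability at least $1/(1+S_i/\eta)$. Choose $z_{t_0}$ so that $\gamma_j\ge\eta/2$ on that event. There are at least $T/(2(w+1))$ blocks, so Lemma 5 gives (i).

The limits in Theorem 1 follow from Theorem 4 and Lemma 8, letting $w\to\infty$ and then $m\to\infty$. Its last claim is Theorem 2(ii). ∎

**Example 4 (An exact exponent).** Take scalar Gaussian noise with $f(1)\ne0$ and $f(s)=0$ for $s\ge2$. Put $p=\mathbb P(|f(1)e|<\beta)$. For $t\ge2$, recursion (4) sends $a=\mathbb E\lambda_{t+1}$ to $\mathbb E[z_t+a+f(1)e]_\beta$. This map has slope at most $p$. For $z=0$ it fixes $0$ and has slope exactly $p$ there. Hence $\Gamma(m)=p^{m+o(m)}$, and Theorem 4 gives $P(w)=p^{2w+o(w)}$. So exponential decay cannot be improved in general.

## 6. The Critical Window

We now ask how long the window must be before exponential decay begins. This section treats the scalar case with Gaussian noise. Define
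$$Z_t^L=\mathbb E_t\sum_{s=t}^L\xi_s=\sum_{j<t}\Big(\sum_{s=t-j}^{L-j}f(s)\Big)e(j),\qquad R(L)=\Big(\mathbb E\max_{t\le L}|Z^L_t|^2\Big)^{1/2}.$$
The process $Z^L$ is a finite-horizon version of $U$ and exists for every $f$. It satisfies (2) for $t\le L$, with $Z_1^L=Z_{L+1}^L=0$. Let $L^*(b)$ be the least $L$ with $R(L)>b$, or $\infty$ if there is none. Put $p_0=1/6480$.

**Theorem 10.** *For all $f,\sigma,\beta$,*
$$P(w)\ge\frac{\beta^2}{16(w+2)^2}\qquad\text{if } w+1<L^*(\beta/2),$$
$$P(w)\le\frac{145\,\beta^2}{(w+1)^2}\exp\Big(-\frac{p_0\,w}{L^*(6\beta)}\Big)\qquad\text{for all }w.$$

Now fix $f$ and $\sigma$, and let $\beta$ be large. We say that *the critical window lies between $L_-$ and $L_+$* if, for constants $c,C>0$ independent of $\beta$ and $w$,
$$P(w)\ge\frac{c\beta^2}{(w+1)^2}\ \text{ for }w\le L_-,\qquad P(w)\le\frac{C\beta^2}{(w+1)^2}\,e^{-cw/L_+}\ \text{ for all }w.$$

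**Theorem 11.** *For all sufficiently large $\beta$, the critical window lies between the following values. The constants $c_\pm>0$ depend only on $f$.*

*(a) If $v=\sigma^2\sum_{k\ge1}r(k)^2$ is finite and positive, then for any fixed $0<\delta<1$,*
$$L_\pm=\exp\big((1\pm\delta)\beta^2/(2v)\big).$$
*This case includes $f(s)=(s+1)^{-\alpha}$ with $\alpha>3/2$.*

*(b) If $f(s)=(s+1)^{-3/2}$, then $L_\pm=\exp(c_\pm\beta/\sigma)$.*

*(c) If $f(s)=(s+1)^{-\alpha}$ with $0\le\alpha<3/2$, then $L_\pm=c_\pm(\beta/\sigma)^{2/(3-2\alpha)}$.*

The transition is not at $\alpha=1/2$, beyond which the prediction error has bounded variance. Nor is it at $\alpha=1$, beyond which the correlations are summable. It occurs where the variance of $U_t$ becomes bounded. For short-range correlation and large $\beta$, the price keeps its noiseless order $\beta^2/w^2$ over exponentially long windows.

### Proof of Theorems 10 and 11

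The following lemmas are proved in Appendix B.

**Lemma 12.** *If $R(L)>6\beta$, then $\pi(L,\beta)\le1-p_0$.*

**Lemma 13.** *In case (a), $\pi(\lfloor L_+\rfloor,\beta)\le1-p_0$ for large $\beta$.*

**Lemma 14.** *For $f(s)=(s+1)^{-\alpha}$, we have $R(L)=\Theta(\sigma L^{3/2-\alpha})$ if $0\le\alpha<3/2$, and $R(L)=\Theta(\sigma\log L)$ if $\alpha=3/2$.*

Suppose $\pi(L,\beta)\le1-p_0$. Theorem 4 with $m=\lceil w/2\rceil$, Lemma 8 and (6) give
$$P(w)\le\frac{144\beta^2}{(w+1)^2}(1-p_0)^{w/L-2}\le\frac{145\beta^2}{(w+1)^2}e^{-p_0w/L}.$$
With Lemmas 12 and 13, this proves the upper bounds in Theorems 10 and 11(a). If $L^*(6\beta)=\infty$, use Theorem 2 instead.

For the lower bounds, apply Lemmas 5 and 6 with $T=w+2$, $z=0$ and a process with $X_1=0$. They give
$$P(w)\ge\frac{(\beta-\mathbb E\max_{t\le w+2}|X_t|)_+^2}{4(w+2)^2}.$$
Taking $X=Z^{w+1}$ completes Theorem 10. For Theorem 11(a), take $X=U$. When $w\le L_-$ and $\beta$ is large,
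$$\mathbb E\max_{t\le w+2}|U_t|\le\sqrt{2v\log(2w+4)}\le(1-\delta/3)\beta .$$
Parts (b) and (c) follow from Theorem 10 and Lemma 14. ∎

## 7. Concluding Remarks

Distant predictions lose their value when revisions to the predictions force an optimal algorithm to switch. The swing determines whether this happens, and for Gaussian noise the function $R$ determines how soon.

Some cases remain open. At $S=2\beta$ we prove only $P(w)=o(1/w^2)$. For bounded noise and non-orthogonal columns of $K$, there is a gap between the thresholds of Theorem 2. Finally, our results concern information rather than running time: Algorithm 1 solves a stochastic program with $w+1$ stages, and we have not shown that this can be done efficiently for general $f$.

## References

[1] J. M. Alden and R. L. Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Oper. Res.* 40, 1992.

[2] A. Autran. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727, 2026.

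[3] S. Beveridge and C. R. Nelson. A new approach to decomposition of economic time series into permanent and transitory components. *J. Monetary Econ.* 7, 1981.

[4] C. Bès and S. P. Sethi. Concepts of forecast and decision horizons. *Math. Oper. Res.* 13, 1988.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] N. Chen, A. Agarwal, A. Wierman, S. Barman and L. L. H. Andrew. Online convex optimization using predictions. *SIGMETRICS*, 2015. arXiv:1504.06681.

[7] N. Chen, J. Comden, Z. Liu, A. Gandhi and A. Wierman. Using predictions in online optimization: looking forward with an eye on the past. *SIGMETRICS*, 2016.

[8] M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188, 1969.

[9] I. Karatzas and H. Wang. Connections between bounded-variation control and Dynkin games. In *Optimal Control and Partial Differential Equations*, IOS Press, 2001.

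[10] Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. *NeurIPS*, 2020.

[11] Y. Li, G. Qu and N. Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. arXiv:1801.07780.

[12] M. Lin, Z. Liu, A. Wierman and L. L. H. Andrew. Online algorithms for geographical load balancing. *IGCC*, 2012.

[13] Y. Lin, G. Goel and A. Wierman. Online optimization with predictions and non-convex losses. *SIGMETRICS*, 2020.

[14] Z. Zhang, Y. Nakahira and G. Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. *TMLR*, 2025.

[15] A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge, 1959.

## Appendix A. Proofs for Section 5

### A.1 Proof of Theorem 4

Let $V$ be the value function of the full instance. The *loss* of a phase is its expected cost, plus the expected value of $V$ at its end, minus the value of $V$ at its start. In expectation, these losses sum to $\mathbb E\,\mathrm{cost}(ALG)-ON(\hat y)$. A phase whose window reaches $T$ has no loss.

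Consider any other phase. Condition on its past and number its rounds from 1. Let $x$ and $\tilde V$ be the optimal policy and value function of the problem truncated at round $w+1$. Let $x^*$ be optimal for the full problem from the same initial action. Write $\Gamma=\Gamma(m)$ and
$$d_t^2=\mathbb E\|x_t-x_t^*\|_Q^2,\qquad A_M=\sum_{t\le M}d_t^2 .$$

Fix $M\le3\ell-2$, and note that $3\ell-2\le w+1-m$. Let $G$ be the expected cost of rounds $1,\dots,M$ with terminal cost $V_{M+1}$, and define $\tilde G$ likewise with $\tilde V_{M+1}$. These functionals are 1-strongly convex and are minimized by $x^*$ and $x$ respectively. Hence
$$G(x)-G(x^*)\ge A_M/2,\qquad \tilde G(x^*)-\tilde G(x)\ge A_M/2 .$$
The left sides sum to $\mathbb E[\Psi(x_M)-\Psi(x^*_M)]$, where $\Psi=V_{M+1}-\tilde V_{M+1}$. By the restart property, $\Psi$ is $\Gamma$-Lipschitz. Therefore
$$A_M\le\Gamma d_M,\qquad G(x)-G(x^*)\le\Gamma d_M . \tag{7}$$

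The first inequality says $A_M^2\le\Gamma^2(A_M-A_{M-1})$, an energy inequality of Saint-Venant type. If $A_{2\ell-1}>0$, it yields
$$\frac1{A_{3\ell-2}}\ge\frac1{\Gamma^2},\qquad \frac1{A_{M-1}}\ge\frac1{A_M}+\frac1{\Gamma^2}\quad(2\ell\le M\le3\ell-2).$$
So in all cases $A_{2\ell-1}\le\Gamma^2/\ell$.

The second inequality in (7) bounds the loss of a phase of length $M$. Averaging over $M$, the loss is at most
$$\frac\Gamma\ell\sum_{M=\ell}^{2\ell-1}d_M\le\Gamma\sqrt{A_{2\ell-1}/\ell}\le\Gamma^2/\ell .$$
There are at most $T/\ell$ such phases, which proves the upper bound.

For the lower bound, use Lemma 5 with $T=w+2$. There is one block. The values $g_1^\pm$ are deterministic, and $g_1^+-g_1^-\ge\lambda_1^+-\lambda_1^-$. Changing $z_1$ shifts both $g_1^\pm$ equally, so we may center them at zero. By (5), we can thus make $\gamma_1\ge\Gamma(w+1)/2-\varepsilon$ for any $\varepsilon>0$. ∎

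### A.2 Proof of Lemma 5

The idea is to insert large jumps whose directions are hidden just beyond the window. Define $\varsigma_t\in\{-1,0,1\}^n$ as follows.

- Coordinates other than $i$ always equal $1$.
- Coordinate $i$ is an independent uniform sign at the first round of each block and at every round after the last block. It is zero elsewhere.

Let $\mathbf e_i$ be the $i$th unit vector and $h_t=A\sum_{s\le t}\varsigma_s$. Present the instance
$$\hat y_t=K\big((z_t+b\varsigma_{t,i})\mathbf e_i+h_t\big),$$
and write actions as $x_t+h_t$. For a sign $\varsigma$ and real $a$,
$$|a+A\varsigma|=A+\varsigma a+2(-\varsigma a-A)_+ .$$
Apply this identity to each switching term with $\varsigma_{t,k}\ne0$. Up to a constant, the cost becomes $\tilde J(x)$ plus a nonnegative remainder. Here $\tilde J$ does not depend on $A$ and has those switching terms replaced by linear ones.

At the minimizer of $\tilde J$, the expected remainder tends to zero as $A\to\infty$, by dominated convergence. There are finitely many sign patterns. So the excess cost of any algorithm is at least $\tilde J(x)-\min\tilde J-o(1)$, uniformly over algorithms.

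In $\tilde J$, the switching terms of each coordinate $k\ne i$ telescope to $\beta x_{T,k}$, and round $T$ lies after the last block. Also, the minimum of $\|d\|_Q^2$ for given $d_i$ is $d_i^2/q$. Minimizing out the other coordinates within the blocks therefore separates $\tilde J$, up to a constant, into a term for the final rounds and one term for each block $[t_0,t_1]$:
$$\frac1q\,\mathbb E\Big[\sum_{t=t_0}^{t_1}\tfrac12(x_{t,i}-z_t-\xi_{t,i})^2+b\sum_{t=t_0+1}^{t_1}|x_{t,i}-x_{t-1,i}|-b\,\varsigma_{t_1+1,i}\,x_{t_1,i}\Big].$$
The linear term in $x_{t_0,i}$ has been cancelled by the shift $b\varsigma_{t_0,i}$ of the target. Thus $\tilde J(x)-\min\tilde J$ is at least the sum of the excesses of the block terms.

Let $W^\pm(u)$ be the optimal conditional value of the bracket, given $\mathcal G_{t_0}$, $x_{t_0,i}=u$ and $\varsigma_{t_1+1,i}=\pm1$. Its negative derivative is $g^\pm_{t_0}(u)$, which by (4) is decreasing and $(w+1)$-Lipschitz. Suppose $\gamma_j>0$. If $u\le0$, then $g^+_{t_0}(u)\ge\gamma_j$, so
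$$W^+(u)-\min W^+\ge\frac{\gamma_j^2}{2(w+1)}.$$
If $u\ge0$, the same holds for $W^-$.

Since $t_1+1=t_0+w+1$, the sign $\varsigma_{t_1+1,i}$ is independent of everything the algorithm knows at round $t_0$. It is unfavorable with probability at least $1/2$. Sum over the blocks and let $A\to\infty$. ∎

### A.3 Proof of Lemma 6

The process $Y_t=X_t+b-\mathbb E_t\max_sX_s$ satisfies $Y_t\le b$ and $Y_t=\xi_{t,i}+\mathbb E_tY_{t+1}$. At the terminal time, $\lambda^+_{t_1+1}=b\ge Y_{t_1+1}$. If $\lambda_{t+1}^+\ge Y_{t+1}$, then $g_t^+\ge Y_t$, and so $\lambda_t^+\ge\min(g_t^+,b)\ge Y_t$. The other inequality is symmetric. ∎

### A.4 Proof of Lemma 7

We drop the index $i$.

*Step 1: an exact solution.* Fix $L$. Since $|z_t|\le2b+|\xi_t|+|\rho_t|$, the numbers $z_t$ stay bounded along the sequence. The residuals are then dominated by a square-integrable variable, so they tend to zero in $L^2$. Pass to a subsequence on which $z$ converges and $\mu$ converges weakly in $L^2$. The limit is adapted, takes values in $[-b,b]$, and has zero residuals.

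In particular $|z_L+\xi_L|\le2b$, so $\sum_{s=1}^{L-1}\varphi(s)R_e\varphi(s)^T\le4b^2$. As $L$ is arbitrary, $\varphi(s)\to0$.

*Step 2: removing the martingale.* Take an exact solution with $L=2k^2$. Split $e(1),\dots,e(k^2)$ into $k$ consecutive groups of size $k$. Centered functions of different groups are orthogonal. Hence, for some group $j$, the conditional expectation of $\mu_{L+1}$ given that group has variance at most $b^2/k$.

Put $t=jk+1$. Iterating the equations $\rho_s=0$ gives
$$\mu_t=\sum_{s=t}^Lz_s+\sum_{l=1}^{t-1}a_k(l)\,e(t-l)+\mathbb E_t\mu_{L+1},\qquad a_k(l)=\sum_{s=l}^{l+L-t}\varphi(s).$$
Fix $p\le k$, and take conditional expectations given $e(t-1),\dots,e(t-p)$, all of which belong to group $j$. It follows that $X=\sum_{l\le p}a_k(l)e(t-l)$ is within $b/\sqrt k$ in $L^2$ of a variable confined to an interval of length $2b$. For an independent copy $X'$, therefore,
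$$\big\|(|X-X'|-2b)_+\big\|_{L^2}\le2b/\sqrt k . \tag{8}$$

*Step 3: the limit.* The case $p=1$ shows that $a_k(1)$ is bounded. Let $a_k(1)\to a(1)$ along a subsequence. Since $L-t\ge k^2-1$ and $\varphi(s)\to0$, for every $l$ we have
$$a_k(l)\to a(l):=a(1)-\sum_{s=1}^{l-1}\varphi(s).$$
Oscillation is additive over independent summands, so (8) gives $\sum_{l\le p}\operatorname{osc}(a(l)e)\le2b$ for every $p$. As $R_e$ is positive definite, $a(l)\to0$. Thus $\sum_s\varphi(s)$ converges, $a(l)=r(l)$, and $S\le2b$. ∎

### A.5 Proof of Lemma 8

Let $g^a,\lambda^a$ solve (4) with horizon $m$ and terminal value $a\in[-\beta,\beta]$. Both are nondecreasing and 1-Lipschitz in $a$. For $h>0$,
$$\lambda_t^{a+h}-\lambda_t^a\le\mathbf 1\{|g_t^a|\le\beta+h\}\ \mathbb E_t[\lambda_{t+1}^{a+h}-\lambda_{t+1}^a].$$
Iterate, divide by $h$, and let $h\downarrow0$. Wherever it exists, the derivative of $a\mapsto\lambda_1^a$ is at most $\mathbb P(|g_t^a|\le\beta\text{ for all }t\le m)$. On this event the residuals of $\mu=\lambda^a$ vanish, so its probability is at most $\pi(m,\beta)$. Integrating over $a$ and using (5) proves the first claim.

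Let $\gamma=\lim_m\Gamma(m)$. If $S<\infty$, Lemma 6 with $X=U$ gives $\gamma\ge2\beta-S$. It remains to show that $\gamma>0$ implies $S\le2\beta-\gamma$.

Write $\Delta_t=\lambda_t^+-\lambda_t^-$. For each $m$, choose $z$ with $\Delta_1\ge\Gamma(m)-1/m$. By (4) and the restart property,
$$\Delta_t\le g_t^+-g_t^-=\mathbb E_t\Delta_{t+1},\qquad \Delta_t\le\Gamma(m+1-t).$$
Fix $L$ and let $m\to\infty$. For $t\le L+1$, these inequalities give $\mathbb E\Delta_t\ge\gamma-o(1)$ and $\Delta_t\le\gamma+o(1)$. Hence $\Delta_t\to\gamma$ in $L^1$.

On the event $\Delta_t>0$, whose probability tends to one, we have $g_t^+\ge\lambda_t^+$ and $g_t^-\le\lambda_t^-$. On that event,
$$|g_t^+-\lambda_t^+|+|g_t^--\lambda_t^-|=\mathbb E_t\Delta_{t+1}-\Delta_t .$$
The first $L$ residuals of $\mu_t=(\lambda_t^++\lambda_t^-)/2$ therefore tend to zero in probability.

Moreover $|\mu_t|\le\beta-\Delta_t/2$, so clipping $\mu_t$ at level $\beta-\gamma/2$ changes it by $o(1)$ in $L^1$. Lemma 7 applies to the clipped processes and gives $S\le2\beta-\gamma$. ∎

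### A.6 Proof of Lemma 9

Call a convex function $V$ *$C$-smooth* if $\frac C2\|\cdot\|_2^2-V$ is convex. Let $\|Q\|$ be the operator norm. The case $m=0$ is trivial, so assume $m\ge1$.

*Step 1: if $\Phi$ is $C_0$-smooth, then every $V_t$ is $(\|Q\|H+C_0)$-smooth.* By the restart property it suffices to treat $V_1$. Let $x$ be optimal from $x_0=u$. By (3), the process $\mu_t=(Q^{-1}\lambda_t)_i$ satisfies
$$|\mu_t|\le b_i,\qquad \mu_t=z_{t,i}-x_{t,i}+\xi_{t,i}+\mathbb E_t\mu_{t+1}.$$
Its residuals for the sequence $z_{t,i}-u_i$ vanish as long as $x_{t,i}=u_i$. Hence
$$\mathbb P(x_{1,i}=\dots=x_{t,i}=u_i)\le\pi_i(t,b_i). \tag{9}$$

For $h\in\mathbb R^n$ and $\varepsilon>0$, define
$$d_{t,i}=\operatorname{sign}(h_i)\Big(\varepsilon|h_i|-\sum_{s=1}^t|x_{s,i}-x_{s-1,i}|\Big)_+ .$$
The policies $x\pm d$ start from $u\pm\varepsilon h$. In each coordinate, the increments of $d$ are no larger in absolute value than those of $x$. So the switching costs of $x+d$ and $x-d$ sum to exactly twice that of $x$. Therefore
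$$V_1(u+\varepsilon h)+V_1(u-\varepsilon h)-2V_1(u)\le\|Q\|\sum_{t\ge1}\mathbb E\|d_t\|_2^2+C_0\varepsilon^2\|h\|_2^2 .$$

As $\varepsilon\downarrow0$, the ratio $d_{t,i}/\varepsilon$ converges boundedly to $h_i$ times the indicator of the event in (9). After division by $\varepsilon^2$, the left side thus has limit superior at most $(\|Q\|H+C_0)\|h\|_2^2$.

A continuous function on the line whose upper symmetric second derivative is everywhere nonnegative is convex [15, Ch. I, §10]. Applying this along lines to $\frac12(\|Q\|H+C_0)\|\cdot\|_2^2-V_1$ proves the step.

*Step 2: the initial action is forgotten.* Take horizon $m$ and a $\|Q\|H$-smooth terminal cost. Let $x,\tilde x$ be optimal from two initial actions, with multipliers $\lambda,\tilde\lambda$. Put
$$d_t=x_t-\tilde x_t,\qquad \nu_t=\lambda_t-\tilde\lambda_t,\qquad D_t=-\mathbb E\langle\nu_{t+1},d_t\rangle .$$
Convexity and Step 1 give $0\le D_t\le\Lambda\,\mathbb E\|d_t\|_Q^2$. By (3), $\nu_t=-Qd_t+\mathbb E_t\nu_{t+1}$, and monotonicity of the subdifferential gives $\langle\nu_t,d_t-d_{t-1}\rangle\ge0$. Consequently
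$$D_{t-1}\ge\mathbb E\|d_t\|_Q^2+D_t\ge(1+1/\Lambda)D_t .$$
It follows that
$$\mathbb E\|d_m\|_Q^2\le D_{m-1}\le(1+\Lambda)e^{-m/(1+\Lambda)}\|d_0\|_Q^2 . \tag{10}$$

*Step 3: interpolating between two futures.* Let $V,\tilde V$ be the value functions of two instances that agree for $m$ rounds. For $\eta\in[0,1]$, let $x^\eta(u)$ be optimal from $u$ for those $m$ rounds, with terminal cost $\eta V_{m+1}+(1-\eta)\tilde V_{m+1}$. This terminal cost is $\|Q\|H$-smooth by Step 1.

Put $\Psi=V_{m+1}-\tilde V_{m+1}$. The optimal value is concave in $\eta$, with supergradient $\mathbb E\Psi(x_m^\eta(u))$. These supergradients are bounded in $\eta$, because (3) keeps $x_m^\eta$ within a fixed distance of $\theta_m$. Hence
$$V_1(u)-\tilde V_1(u)=\int_0^1\mathbb E\,\Psi\big(x_m^\eta(u)\big)\,d\eta .$$
Since $\Psi$ is $2B$-Lipschitz, (10) completes the proof. ∎

## Appendix B. Proofs for Section 6

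In this appendix $\|\cdot\|_p$ is the $L^p$ norm. We use Doob's inequalities and the following Gaussian facts [5].

- *Poincaré:* a function $F$ of independent standard normals has $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
- *Dudley:* a finite centered Gaussian family containing $0$ satisfies $\|\max|X_t|\|_2\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N$ is its covering number in $L^2$.
- *Sudakov:* $k$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $a$ have expected maximum at least $ca\sqrt{\log k}$.

### B.1 Proof of Lemma 12

Suppose $\pi(L,\beta)>1-p_0$. Choose $(\mu,z)$ so that the event $F$ that some residual is nonzero has probability at most $p_0$. Let $\tau$ be the first $t$ with $\rho_t\ne0$, or $L+1$ if there is none. Put
$$a_t=\sum_{s=t}^Lz_s,\qquad M_t=(\mu-a-Z^L)_{t\wedge\tau},\qquad Y=\max_{t\le L}|a_t+Z_t^L| .$$
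Since $\rho_t$ is $\mathcal G_t$-measurable, $M$ is a martingale.

We have $|M_{L+1}|\le\beta+Y\mathbf 1_F$. Outside $F$ we have $Y\le\beta+\max_t|M_t|$. Doob's $L^2$ inequality therefore gives
$$\|Y\|_2\le3\beta+3\|Y\mathbf 1_F\|_2 .$$
As a function of the standardized noise, $Y$ has squared Lipschitz constant at most $\max_t\operatorname{Var}Z_t^L\le\mathbb EY^2$. The Poincaré inequality applied to $Y^2$ gives $\mathbb EY^4\le5(\mathbb EY^2)^2$. Thus
$$\|Y\mathbf 1_F\|_2\le(5p_0)^{1/4}\|Y\|_2=\|Y\|_2/6 .$$
It follows that
$$\|Y\|_2\le6\beta,\qquad \|M_{L+1}\|_2\le2\beta . \tag{11}$$
Finally, $2Z^L=(a+Z^L)-(a-Z^L)$, and $Z^L$ has a symmetric law. Hence $R(L)\le\|Y\|_2\le6\beta$. ∎

### B.2 Proof of Lemma 13

Let $\beta\ge\sqrt v$ and $L=\lfloor L_+\rfloor$, and suppose $\pi(L,\beta)>1-p_0$. Keep the notation of B.1.

By (2), $Z_t^L=U_t-\mathbb E_tU_{L+1}$. By (11), the martingale $N_t=M_t-\mathbb E_tU_{L+1}$ has $\|N_{L+1}\|_2\le3\beta$. Outside $F$,
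$$U_t+a_t+N_t=\mu_t\in[-\beta,\beta]\qquad\text{for all }t\le L+1 .$$

Fix $\eta>0$, and put $j_0=\lceil36/\eta^2\rceil$ and $\ell=\lfloor L/j_0\rfloor$. Martingale increments are orthogonal, so on one of $j_0$ consecutive intervals $[t_0,t_0+\ell]$ we have $\mathbb E(N_{t_0+\ell}-N_{t_0})^2\le9\beta^2/j_0$. By Doob's maximal inequality, $N$ stays within $\eta\beta$ of $N_{t_0}$ on this interval with probability at least $3/4$. Hence, with probability at least $1/2$,
$$|U_t+a_t+N_{t_0}|\le(1+\eta)\beta\qquad(t_0\le t\le t_0+\ell). \tag{12}$$

Fix $k$ with $v_k=\sigma^2\sum_{s=1}^kr(s)^2>0$. Given $\mathcal G_{t-k}$, the variable $U_t$ is Gaussian with variance $v_k$. Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. So at each time $t=t_0+k,t_0+2k,\dots$, condition (12) fails with conditional probability at least
$$\chi=\mathbb P\big(|\zeta|>(1+\eta)\beta/\sqrt{v_k}\big),$$
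where $\zeta$ is standard normal. Thus $1/2\le(1-\chi)^{\lfloor\ell/k\rfloor}$, so $\lfloor\ell/k\rfloor\le1/\chi$. As $\beta\to\infty$, this gives
$$\log L\le(1+o(1))\frac{(1+\eta)^2\beta^2}{2v_k}.$$
Choose $\eta$ and $k$ with $(1+\eta)^2/v_k<(1+\delta)/v$. For large $\beta$, this contradicts the definition of $L$. ∎

### B.3 Proof of Lemma 14

Write $c_{t,j}=\sum_{s=t-j}^{L-j}f(s)$ for the coefficient of $e(j)$ in $Z_t^L$.

*The case $\alpha<3/2$.* At $t=\lceil L/2\rceil$, every $j<t$ has $c_{t,j}\ge L^{1-\alpha}/2$. This gives the lower bound.

For the upper bound, split $f$ into its restrictions to $[N,2N)$, for $N=1,2,4,\dots$ up to $L$. The quantity $R(L)$ is subadditive in $f$. For one piece, the coefficients are at most $N^{1-\alpha}$ and vanish unless $t-j<2N$. Its process therefore has variance at most $2\sigma^2N^{3-2\alpha}$.

Advancing $t$ by $h\le N$ changes at most $2N$ existing coefficients, each by at most $hN^{-\alpha}$, and creates $h$ new ones. The increment thus has variance at most $3\sigma^2N^{3-2\alpha}h/N$. By Dudley's bound, this piece contributes at most
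$$C\sigma N^{3/2-\alpha}\sqrt{1+\log(L/N)} .$$
The sum over $N$ is $O(\sigma L^{3/2-\alpha})$.

*The case $\alpha=3/2$.* Here $c_{t,j}\le2(t-j)^{-1/2}$, so $\operatorname{Var}Z_t^L\le4\sigma^2(1+\log L)$. A union bound over $t$ gives $R(L)=O(\sigma\log L)$.

For $t\le L/2$, we also have $c_{t,j}\ge c\,(t-j)^{-1/2}$. Consider the multiples of $\lfloor\sqrt L\rfloor$ up to $L/2$. For two of them, $t'<t$, the noise terms with $t-j\le\lfloor\sqrt L\rfloor$ occur in $Z_t^L$ but not in $Z_{t'}^L$. Hence $\operatorname{Var}(Z_t^L-Z_{t'}^L)\ge c\sigma^2\log L$. There are order $\sqrt L$ such times, so Sudakov's bound gives $R(L)\ge c\sigma\log L$. ∎
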